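# An $\Omega(T^{-2+\omega})$ lower bound for heavy ball in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given any predetermined heavy-ball schedule of length $T$ with nonnegative steps and momenta in $[0,1]$, we construct a convex $L$-smooth function of two variables on which the last iterate has error $\Omega(LR^2/T^{2-\omega})$. The run starts at rest within distance $R$ of a minimizer, and $\omega>0$ is a small absolute constant. Heavy ball therefore misses Nesterov's exponent already in the plane, whereas the known Huber-chain bounds use a dimension that grows with $T$. For a constant step of at most $4/L$ and arbitrary momenta in $[0,1]$, the planar bound improves to $\Omega(LR^2/(T^{3/2}\sqrt{\log T}))$. The main construction amplifies an oscillation in one coordinate and stores the gain in the other. The exponent $3/2$ is not claimed for general schedules in the plane.

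## 1 Main result

**Theorem 1.** *There are absolute constants $c,\omega>0$ with the following property. Let $T\ge1$ and $L,R>0$, and fix any schedule $\eta_t\ge0$, $\beta_t\in[0,1]$, $0\le t<T$. Then some convex $L$-smooth $f:\mathbb R^2\to\mathbb R$ has a minimizer $x_\star$ and a starting point with $\|x_0-x_\star\|\le R$ such that the iteration*

$$x_{-1}=x_0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1})\tag{1}$$

*ends with*

$$f(x_T)-f(x_\star)\ge\frac{cLR^2}{T^{2-\omega}}.\tag{2}$$

**Theorem 2.** *Suppose in addition that $T\ge2$, that $\eta_t\le4/L$ for all $t$, and that the horizon splits into $J$ intervals on each of which $\eta_t$ is constant. Then $f:\mathbb R^2\to\mathbb R$ can be chosen so that*

$$f(x_T)-f(x_\star)\ge\frac{cLR^2}{T^{3/2}\sqrt{J\log T}}.\tag{3}$$

For momenta in $[0,1)$, Ma and Zhang [2] proved the bound $\Omega(T^{-(1+\sqrt5)/2}/\log T)$, and [1] raised it to $\Omega(T^{-3/2})$. Both adapt the Huber chain of Jung, Cho and Yun [3]. It spends a new coordinate on every transfer, so its dimension may reach $T+1$. The sharp bound for zero momentum [4] also allows the dimension to grow. In low dimension, non-acceleration is known for constant parameters on strongly convex functions, in the plane [5] and on the line [6]. For arbitrary schedules in the plane we know of no earlier bound beyond the classical $\Omega(T^{-2})$ from quadratics.

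Theorem 1 shows that a polynomial gap survives when the dimension in [1] is reduced to two. Theorem 2 shows that, for bounded constant steps, the exponent $3/2$ survives as well. Our $\omega$ is very small and we do not compute it. As in [1], the instance depends on the schedule, so the results do not cover adaptive rules or the expected error of randomized schedules [7]. Nothing is claimed about dimension one.

We take $L=R=1$ and keep the division, used in [1, 2], between the inside of a retention block and the sequence of blocks. Inside a block of many moderate steps, a ball that repeatedly strikes one quadratic wall can gain a large power of $T$ (Section 2). A second coordinate turns this gain into final error (Section 3). A schedule that avoids this loss behaves at large scales like gradient descent with few steps (Section 4), and a scalar objective then defeats it (Sections 5 and 6). Section 7 proves Theorem 2.

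Throughout, $c$ and $C$ denote positive absolute constants, and $x_\pm=\max\{\pm x,0\}$.

## 2 Amplification by repeated collisions

Let $\mu$ be a positive atomic measure on the line. A solution of

$$x''=-F'(x)\,\mu\tag{4}$$

is a continuous piecewise linear function whose slope changes only at atoms, by $-F'(x(u))\mu\{u\}$ at the atom $u$. Inside a retention block, heavy ball takes this form after a change of time.

**Proposition 3.** *There is an absolute $a\in(0,1/10)$ such that the following holds for all large $T$, with $\ell=T^a$. Let $\mu$ be supported in $[0,T]$ and have total mass at least $T/\ell$. Suppose its atoms are at least $1/2$ apart and have mass at most $\ell$. Then there are a convex $\frac12$-smooth $F$ with $F(0)=F'(0)=0$, atoms $u_-<u_+$ of mass at least $\ell^{-2}$, and a solution of (4) on $[u_-,u_+]$ with*

$$x(u_-)=0,\qquad x'(u_-)=v_0>0,\qquad \max x\ge T^{36}v_0.$$

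In this section, exponents written $O(1)$ are absolute and independent of $a$. The proof uses finitely many inequalities of the form $\ell^{O(1)}\le T^c$, and $a$ is fixed so that they all hold. Constants and $\log T$ are absorbed into $\ell$. Note that $\mu(I)\le\ell(2|I|+1)$ for every interval $I$.

We use the potential

$$F(x)=\frac{x_+^p}{p}+\frac{\lambda x_-^2}{2},\qquad k=160,\qquad p=\frac{2k}{k-1},$$

with $\lambda\in[1/4,1/2]$ chosen below. Negative excursions of a solution are called *collisions*, and positive ones *flights*. We glue them by minimizing over their endpoints, following Nehari's construction of solutions with prescribed zeros [8]. We also add a reward that changes only where minimizers cannot go, a device taken from Mather's construction of connecting orbits [9].

### 2.1 The exit time is not convex

Let $\xi(\cdot,s)$ solve $\xi''=-\lambda\xi\mu$ with value zero and slope one at $s$. Let $S(s)$ be its next zero, and $-q(s)$ its slope there. To make $S$ finite everywhere, add unit atoms at the integers beyond $T+1$. They will not affect the final solution.

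For two fundamental solutions with Wronskian one,

$$\xi(u,s)=\varphi_1(s)\varphi_2(u)-\varphi_2(s)\varphi_1(u).$$

The jumps of $\partial_u\xi$ and $\partial_s\xi$ at atoms are multiples of $\xi$, so they vanish on its zero set. The implicit function theorem therefore shows that $S$ is $C^1$ in $(s,\lambda)$, with

$$S'(s)=\frac1{q(s)^2},\qquad \partial_\lambda S(s)=-\frac1{q^2}\int_s^{S(s)}\xi^2\,d\mu=-\frac1{\lambda q^2}\int_s^{S(s)}(\partial_u\xi)^2\,du.\tag{5}$$

For the first formula, antisymmetry and $\xi(\cdot,S(s))=-\xi(\cdot,s)/q$ give $\partial_s\xi=1/q$ at $(S(s),s)$. For the second, integrate $(\xi\chi'-\chi\xi')'=-\xi^2\mu$, where $\chi=\partial_\lambda\xi$.

Call an atom in $[0,T]$ *big* if its mass is at least $\ell^{-2}$. Let $u_-$ and $u_+$ be the first and last big atoms.

**Lemma 1 (Windows).** *For some $\lambda\in[1/4,1/2]$ there are disjoint closed intervals $B_1<\dots<B_N$ in $(u_-,u_+)$, with $N\ge T\ell^{-O(1)}$, such that $1\le|B_i|\le\ell^{O(1)}$ and $\mu(B_i)\ge1$. Each $B_i$ contains points $s_i^-<s_i<s_i^+$, at least $\ell^{-O(1)}$ apart, and also contains $S(s_i^+)$. Writing $s_i=\theta s_i^-+(1-\theta)s_i^+$,*

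$$S(s_i)\ge\theta S(s_i^-)+(1-\theta)S(s_i^+)+\ell^{-O(1)}.\tag{6}$$

*Proof.* Atoms that are not big carry mass at most $3T/\ell^2$, so there are at least $T/(2\ell^2)$ big atoms. Call a big atom $u$ *good* if the next $\lceil10\ell^2\rceil$ big atoms exist and lie within distance $\ell^5$. The spans in question sum to at most $11\ell^2T$. Hence at least $T/(4\ell^2)$ atoms are good, and each satisfies $\mu([u+2,u+\ell^5])>8$.

Fix a good $u$ and let $|s-u|\le1$. Since $\xi(\cdot,s)$ is a positive Dirichlet eigenfunction on $(s,S(s))$, every test function supported there satisfies $\lambda\int\varphi^2d\mu\le\int\varphi'^2$. The trapezoid equal to one on $[u+2,u+\ell^5]$, with ramps of length one, violates this inequality. Thus $S(s)\le u+\ell^5+1$. By concavity, both $\xi$ and $\xi/q$ are at most $S(s)-s$ on $[s,S(s)]$. The identity $1+q=\lambda\int\xi\,d\mu$ now gives

$$\ell^{-O(1)}\le q(s)\le\ell^{O(1)}.\tag{7}$$

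The first linear piece of $\xi(\cdot,u)$ has length at least $1/2$. By (5), $S(u)$ decreases in $\lambda$ at rate at least $\ell^{-O(1)}$. It passes at most $\ell^{O(1)}$ atoms. So for at least half of all $\lambda\in[1/4,1/2]$, its distance from every atom is at least $\ell^{-O(1)}$. By averaging, one $\lambda$ has this property for half of the good atoms. Fix it and keep only those atoms.

By (5) and (7), there is $\varepsilon\in[\ell^{-O(1)},1/8]$ such that $S([u-\varepsilon,u+\varepsilon])$ contains no atom, for every kept $u$. On $[u-\varepsilon,u+\varepsilon]$, the exit slope $q(s)$ is then a fixed linear combination of $\varphi_1(s)$ and $\varphi_2(s)$. It is therefore linear on each side of $u$, and its slope jumps by $-\lambda q(u)\mu\{u\}$ at $u$. On at least one side, $S''=-2q'/q^3$ has constant sign and absolute value at least $\ell^{-O(1)}$.

Mark the two endpoints and the midpoint of that side. The two chord slopes of $S$ between these points lie in $(0,\Gamma]$ and differ by at least $\gamma$, for common values $\Gamma=\ell^{O(1)}$ and $\gamma=\ell^{-O(1)}$.

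Divide the kept atoms into consecutive groups of $K=\lceil2\Gamma/\gamma\rceil$. In one group, interpolate $S$ linearly through the $3K$ marked points. The slopes have total variation at least $K\gamma$ and net change at most $\Gamma$. Their total decrease is thus at least $K\gamma/4$, so at some vertex the slope drops by at least $\gamma/12$. Its two neighbours are at distance at least $\varepsilon/2$, and these three points satisfy (6).

At least half of the groups span a length at most $\ell^{O(1)}$. Extend each such span by $1$ to the left and by $\ell^5+1$ to the right. Each resulting interval meets at most $\ell^{O(1)}$ others. Select a disjoint family greedily, and discard the members containing $u_-$ or $u_+$. □

### 2.2 The cost of a flight

For an open interval $I$, define

$$\mathcal E(I)=\inf_{x\in H_0^1(I)}\frac{\left(\int x'^2\right)^k}{\left(\int|x|^p\,d\mu\right)^{k-1}},$$

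with value $\infty$ if $\mu(I)=0$. The quotient is invariant under scaling of $x$. The cost is nonincreasing under inclusion. By weak compactness in $H^1$, it is lower semicontinuous in the endpoints.

If $\mu(I)>0$, choose a nonnegative minimizer and scale it so that $\int x'^2=\int x^pd\mu$. Both integrals then equal $\mathcal E(I)$, and the Euler–Lagrange equation is $x''=-x^{p-1}\mu$. This positive concave function is the *flight* on $I$.

Its height $X$ satisfies $X^2\le|I|\mathcal E(I)\le|I|\mu(I)X^p$. Its speed $v$ at either end is at least $X/|I|$. Since $p-2=2/(k-1)$, for every $\theta\ge\max\{1,|I|\}$ we obtain

$$X^{p-2}\ge\frac1{|I|\mu(I)},\qquad X^2\ge\ell^{-O(1)}\theta^{2-2k},\qquad v^2\ge\ell^{-O(1)}\theta^{-2k}.\tag{8}$$

**Lemma 2 (Moving an endpoint).** *Let a flight on $I$ have speed $v$ at one end. Form $I'$ by moving that end outward by a signed distance $\Delta$. Then $\mathcal E(I')\le\mathcal E(I)-kv^2\Delta+O(\Delta^2)$ as $\Delta\to0$. If $X^{p-2}\le T^{-1/3}$ and $|\Delta|\le\ell^{O(1)}$, then*

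$$\mathcal E(I')\le\mathcal E(I)-kv^2\Delta+T^{-1/30}v^2.\tag{9}$$

*Proof.* For small $\Delta$, redirect the last linear piece to the new endpoint. This changes $\int x'^2$ by $-v^2\Delta+O(\Delta^2)$ and does not decrease $\int x^pd\mu$.

For (9), put $r=T^{1/20}$. By (8), $|I|\ge T^{1/7}$. Within distance $r$ of the chosen end we have $x\le vr$. The slope there varies by at most $3\ell r\cdot X^{p-2}vr\le T^{-1/5}v$. In particular $\mathcal E(I)\ge v^2r/2$, and the value at distance $r$ from the end is $y=vr(1+O(T^{-1/5}))$.

Replace this part of the flight by a segment from that value to the new endpoint. The change in $\int x'^2$ is at most

$$\frac{y^2}{r+\Delta}-\frac{y^2}{r}\le-v^2\Delta+\frac{\ell^{O(1)}v^2}{r}.$$

The integral $\int x^pd\mu$ decreases by at most $3\ell r\,X^{p-2}(vr)^2\le v^2/r$. Insert these bounds into the quotient and expand. Because $\mathcal E(I)\ge v^2r/2$, the second-order terms are also at most $\ell^{O(1)}v^2/r$. □

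### 2.3 A minimizing orbit

Call an index $i\in[N/4,3N/4]$ *regular* if, for every power of two $j\le N/4$, the windows $B_i,\dots,B_{i+j}$ span a length at most $j\ell T/N$. For fixed $j$ these spans sum to at most $2jT$, so at most $2N/\ell$ indices fail. Hence at least $N/4$ indices are regular.

Let $n(s)$ be the right-continuous step function that decreases from $T^{1/2}$ to $T^{1/4}$ by equal jumps at the points $s_i$ with $i$ regular. Each jump has size at most $T^{-1/2}\ell^{O(1)}$. Define the reward

$$A(s)=2^{k+1}n(s)^{1-2k}.$$

It is nondecreasing and upper semicontinuous.

A *configuration* is a finite, possibly empty, list of collision times

$$u_-<\sigma_1<S(\sigma_1)<\sigma_2<\dots<S(\sigma_m)<u_+.$$

Its flights occupy the $m+1$ components $I_j$ of $(u_-,u_+)\setminus\bigcup_j[\sigma_j,S(\sigma_j)]$. Minimize

$$\sum_j\mathcal E(I_j)-\sum_jA(\sigma_j)$$

over all configurations, including the choice of $m$. A flight of finite cost contains an atom, so $m$ is bounded. Semicontinuity gives a minimizer, which we now examine.

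*Flights are low.* Deleting a collision merges two flights into one whose cost is at most the smaller of their costs. Minimality therefore gives

$$\mathcal E(I)\le A(\sigma)\quad\text{for both flights }I\text{ adjacent to a collision at }\sigma.\tag{10}$$

*Flights are short.* A flight starting at $s$ contains fewer than $7n(s)$ windows. Otherwise it contains $6n'+1$ consecutive windows, where $n'=\lceil n(s)\rceil$. Insert a collision at the point $s_i^-$ of the middle window. Each new flight contains $3n'$ windows, so a trapezoid bounds its cost by $(2/n')^k(n')^{1-k}\le A(s)/2$. The added reward is at least $A(s)$ and the old cost was positive, contradicting minimality.

In particular $m\ge1$. By (10), every flight has $X^2\le CT\cdot T^{(1-2k)/4}$, and hence $X^{p-2}\le T^{-1/3}$. Thus (9) applies to every flight.

*No collision starts at a jump of $A$.* Suppose one starts at $s_i$ with $i$ regular, and put $n=n(s_i)$. The jump $D$ of $A$ at $s_i$ satisfies

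$$D\le\ell^{O(1)}T^{-1/2}n^{-2k}.$$

Let $U$ and $V$ be the squared speeds of the incoming and outgoing flights at this collision. Moving it to $s_i^\pm$ cannot improve the configuration. By (9),

$$0\le-kU(s_i^\pm-s_i)+kV\big(S(s_i^\pm)-S(s_i)\big)+T^{-1/30}(U+V)+D.$$

The plus sign gives $U\le\ell^{O(1)}(V+D)$. Averaging the two inequalities with the weights in (6) cancels the first term and gives

$$\ell^{-O(1)}V\le T^{-1/30}(U+V)+D.$$

Hence $V\le\ell^{O(1)}D$. On the other hand, the outgoing flight starts in $B_i$ and contains fewer than $7n$ windows. By regularity its length is at most $n\ell^{O(1)}$, so (8) gives $V\ge\ell^{-O(1)}n^{-2k}$. This contradicts the bound on $D$.

*The pieces form a solution.* The reward is now constant near each collision time $\sigma$. Varying $\sigma$ in both directions, Lemma 2 and (5) give $U=V/q(\sigma)^2$. So the function $-\sqrt U\,\xi(\cdot,\sigma)$ on $[\sigma,S(\sigma)]$ matches the slopes of both adjacent flights. The glued function solves (4). On its positive range $F''\le(p-1)T^{-1/3}$. Continuing $F$ linearly beyond that range makes it $\frac12$-smooth.

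*The solution grows.* The first flight contains fewer than $7T^{1/2}$ windows, so it ends before the first jump of $A$. Its first linear piece has length at least $1/2$. By (10), $v_0^2\le CT^{1/2-k}$.

Since $S$ is increasing, a collision meets at most two windows. A flight starting after the last jump of $A$ meets at most $7T^{1/4}+2$. Crossing the last quarter of the windows therefore takes at least $cNT^{-1/4}$ flights. One of them has length at most $T^{1/4}\ell^{O(1)}$. By (8), its height satisfies

$$\frac{X^2}{v_0^2}\ge\ell^{-O(1)}T^{(1-k)/2}\,T^{k-1/2}=\ell^{-O(1)}T^{80}.$$

This proves Proposition 3.

## 3 Terminal weights and two planar objectives

Fix a schedule. Let $\mathcal R$ be its worst last-iterate error over convex $1$-smooth functions on $\mathbb R^2$ with a minimizer within distance one of the start. Scalar objectives are included by adding an idle coordinate. By scaling, initial distance $D$ gives error at most $D^2\mathcal R$.

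We use the memories, weights and retention factors of [2], together with a retained weight $W_t$:

$$m_t=\sum_{u=t}^{T-1}\prod_{v=t+1}^u\beta_v\in[1,T],\qquad h_t=m_t\eta_t,\qquad H=\sum_{t<T}h_t,$$

$$\rho_{s,t}=\prod_{r=s}^{t-1}\Big(1-\frac1{m_r}\Big),\qquad W_t=\sum_{s<t}\rho_{s,t}h_s.$$

Since $m_{t-1}=1+\beta_tm_t$, iteration (1) is equivalent to

$$z_0=x_0,\qquad z_{t+1}=z_t-h_t\nabla f(x_t),\qquad x_{t+1}=x_t+\frac{z_{t+1}-x_t}{m_t}.\tag{11}$$

Thus $x_{t+1}$ is a convex combination of $x_t$ and $z_{t+1}$, and

$$x_t-z_t=\rho_{s,t}(x_s-z_s)+\sum_{r=s}^{t-1}\rho_{r,t}h_r\nabla f(x_r).\tag{12}$$

As $m_{T-1}=1$, we have $\rho_{s,T}=0$ for $s<T$, and $x_T=z_T$.

Let $\phi_\delta$ be the one-sided Huber function, given by $\phi_\delta(0)=0$ and $\phi_\delta'(x)=\min\{x_+,\delta\}$. It satisfies $\phi_\delta(x)\ge\delta x-\delta^2/2$. Let $P(\lambda)$ be the last iterate for $f(x)=\lambda x^2/2$ and $x_0=1$. The next lemma collects two standard tests.

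**Lemma 3 (Scalar tests).** *We have $\mathcal R\ge1/(2+4H)$ and*

$$sP(-s^2)\le\sqrt{2\mathcal R}\,e^{3Ts}\qquad(s>0).\tag{13}$$

*Consequently $\mathcal R\ge cT^{-2}$ and $H\le30T^3\sqrt{\mathcal R}$.*

*Proof.* For $\delta=1/(1+2H)$, the run on $\phi_\delta$ from $x_0=1$ stays in the linear region and ends with error $\delta/2$.

Bernstein's inequality says that a polynomial $Q$ of degree at most $n$ satisfies $|Q(is)|\le(s+\sqrt{1+s^2})^n\max_{[-1,1]}|Q|$. Apply it to $Q(s)=sP(s^2)$, which has degree at most $2T+1$ and is bounded by $\sqrt{2\mathcal R}$ on $[-1,1]$. This gives (13).

For $\lambda=-s^2$, recursion (11) shows that $x_t$ and $z_t$ are nondecreasing and that $1\le x_t\le z_t$. So $P(-s^2)\ge1+s^2H$. Take $s=1/T$. □

In the next two lemmas, $(x,y)$ are the coordinates of the plane and the run starts at the origin. The first lemma is a single transfer of [2], with the starting link replaced by a constant force.

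**Lemma 4 (One link).** *If $\bar H\ge\max\{H,4\}$, then $h_tW_t\le16T\bar H(36\bar H\mathcal R+2)$ for every $t<T$.*

*Proof.* Let $t\ge1$ and $d=1/\bar H$. Let $\bar y$ be the scalar run from zero with constant gradient $-d/4$. It is nondecreasing and at most $1/4$. By (11) and (12),

$$v:=\bar y_t-\bar y_{t-1}\ge\frac{dW_t}{4T}.$$

Consider the convex $1$-smooth function

$$f(x,y)=\tfrac14\Big[\phi_d(1-y)+\tfrac12(y-x-\bar y_{t-1})_+^2+\phi_d(x)\Big].$$

Its iterates through time $t$ are $(0,\bar y_r)$, and the middle term has margin $v$ at query $t$. That term never pushes $x$ down, so $x_T\ge(h_tv-1)/4$.

We have $f(0,0)\le d/4$, and the sublevel set $\{f\le d/4\}$ lies in the disk of radius three. Therefore $9\mathcal R\ge\frac d4(h_tv/4-2)$. Rearranging gives the claim. □

**Lemma 5 (Storing a transient gain).** *Let $T$ be large and $H\le T^3$. Let $s<s'<T$ satisfy $W_s,h_s,h_{s'}\ge1/T$. Let $F:\mathbb R\to\mathbb R$ be convex and $\frac12$-smooth, with $F(0)=F'(0)=0$. Start from $\bar x_s=0$ and $\bar x_{s+1}=v>0$, and continue by the heavy-ball updates on $F$. If $\max_{s<t\le s'}|\bar x_t|\ge T^{35}v$, then $\mathcal R\ge1$.*

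*Proof.* Set

$$d=T^{-3},\qquad\delta=T^{-6},\qquad D=T^9,\qquad\sigma=\frac{\delta}{TD}.$$

Replacing $F$ by $\theta^2F(\cdot/\theta)$ rescales its trajectory by $\theta$. We may therefore assume $v=\eta_s\sigma\delta/16\ge T^{-25}$. Put $\bar x_t=0$ for $t\le s$.

There is a first $r\in(s,s']$ with $|\bar x_r|\ge(r-s)D$. Put $b=(r-s-1)D$, so that $|\bar x_t|\le b$ for $t<r$. We treat the case $\bar x_r>0$. In the other case, reverse the sign of $x$ in the last term of $f$ below and argue symmetrically.

Let $\bar y$ be the scalar run from zero whose gradient is $-d/16$ before time $s$, $-(d-\delta)/16$ at time $s$, and $-(d-2\delta)/16$ afterwards. It is nondecreasing and at most $1/16$. The assumptions on $W_s$ and $h_s$ make both $\bar y_s-\bar y_{s-1}$ and $\bar y_{s+1}-\bar y_s$ at least $T^{-5}/32\ge2\delta$. Define

$$\begin{aligned}f(x,y)=F(x)+\tfrac1{16}\Big[&\phi_d(1-y)+\phi_\delta(y-\sigma x-\bar y_{s-1})\\&+\phi_\delta(y+\sigma x-\bar y_s)+\tfrac12(x-y-b)_+^2\Big].\end{aligned}$$

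This function is convex and $1$-smooth, and its gradient vanishes at $(0,1-2\delta)$.

By induction, $(x_t,y_t)=(\bar x_t,\bar y_t)$ for $t\le r$. Indeed, the last term is inactive before query $r$, and both $\phi_\delta$ terms are inactive before query $s$. At query $s$ the first is saturated and the second is inactive, which produces $x_{s+1}=v$. For $s<t<r$ we have $\sigma|x_t|\le\delta$, so both are saturated and their $x$-derivatives cancel.

Let $G_t=(x_t-y_t-b)_+/16$ and $\Sigma=\sum_th_tG_t$. We claim that $\Sigma\ge D/T^2$. Suppose not. Then (11) gives $|y_t|\le\Sigma+1\le D/8$ for all $t$. Write $z_t$ for the first coordinate of the auxiliary sequence. Since $x_r>x_{r-1}$, we have $z_r\ge x_r\ge b+D$.

Whenever $x_t\ge b+D/2$, we have $G_t\ge D/64$ and $x_t\le80TG_t$. Hence $\partial_xf(x_t,y_t)\le42TG_t$. Since $42T\Sigma\le D/2$, induction in (11) keeps both $z_t$ and $x_t$ at least $b+D/2$ for all $t\ge r$. But then $\Sigma\ge h_{s'}D/64>D/T^2$, which proves the claim.

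It follows that $y_T\ge\Sigma-1\ge T^7-1$. One of $\pm\sigma x_T$ is nonnegative, so $f(x_T,y_T)\ge\delta(y_T-1)/16\ge2$. The minimum is at most $f(0,0)\le1$. □

## 4 Splitting the schedule into cells

In Sections 4 and 5, $T$ is large and we assume

$$\mathcal R\le T^{-2+\omega}\quad\text{for a fixed }\omega\in(0,a/20].\tag{14}$$

Lemma 3 and Lemma 4, with $\bar H=T^{2+\omega}$, give

$$H\le T^{2+\omega},\qquad h_tW_t\le T^{3+4\omega}.\tag{15}$$

Put $\tau=T^{2-a/3}$. Call a weight $h_t$ *large* if it exceeds $\tau$, and *small* otherwise.

**Lemma 6 (Small weights in a block).** *If $b\le b'<T$ and $\rho_{b,b'}\ge1/2$, then the small weights in $[b,b']$ sum to at most $3\tau$.*

*Proof.* Suppose not, and let $j$ be the first index with $\sum_{t=b}^jh_t\ge\tau$. The small weights in $[b,j]$ sum to at most $2\tau$, so $\sum_{j<t\le b'}h_t\ge\tau$. For $j<t\le b'$ we have $W_t\ge\tau/2$, and (15) gives $h_t\le T\ell/2$. Define

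$$u_t=T(1-\rho_{b,t}),\qquad \mu=\sum_{j<t\le b'}\frac{h_t}{T\rho_{b,t}}\,\delta_{u_t},$$

where $\delta_u$ is the unit mass at $u$. Then $u_{t+1}-u_t=T\rho_{b,t}/m_t\ge1/2$, so $\mu$ satisfies the hypotheses of Proposition 3. Moreover,

$$\beta_t=\frac{u_{t+1}-u_t}{u_t-u_{t-1}},\qquad\eta_t=(u_{t+1}-u_t)\,\mu\{u_t\}\qquad(j<t\le b').$$

A solution of (4), sampled at the points $u_t$, is therefore a heavy-ball trajectory.

Take the solution from Proposition 3, with $u_s=u_-$ and $u_{s'}=u_+$. Its value at $u_{s+1}$ is at most $Tv_0$, and its maximum is attained at an atom. Also $W_s\ge\tau/2$ and $h_s,h_{s'}\ge T/(2\ell^2)$. Lemma 5 gives $\mathcal R\ge1$, contrary to (14). □

**Lemma 7 (Cells).** *There are times $0=t_1<\dots<t_{M+1}=T$, with $M\le CT^{a/6}$, such that the cells $[t_j,t_{j+1})$ and their total weights $w_j$ have the following properties.*

1. *In each cell, the weights after the first sum to at most $3\tau\log^2T$.*
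2. *Each cell has $w_j\ge\tau$ and $\rho_{t_j,t_{j+1}}\le T^{-1/2}$, except that the first may instead have $w_1\le\tau\log^2T$.*

*Proof.* If $s<t$ both carry large weights, then (15) gives

$$\rho_{s,t}\le T^{3+4\omega}/\tau^2\le T^{-1/2}.$$

The same bound holds if the small weights in $[s,t)$ sum to at least $\tau\log^2T$. To see this, divide $[s,t)$ greedily into maximal blocks of retention at least $1/2$. By Lemma 6 there are at least $(\log^2T)/3$ blocks, and the retention between consecutive starting points is below $1/2$.

Cut the horizon just before each large weight. If the small weights in a piece sum to at least $\tau\log^2T$, cut it further into cells whose small weights sum to between $\tau\log^2T$ and $3\tau\log^2T$. Properties 1 and 2 follow.

To count the cells, run (11) with $f'(x)=-x/\tau$ and $x_0=1$. Both sequences are nondecreasing. For $2\le j<M$, the retention bound gives $x_{t_{j+1}}\ge z_{t_j}/2$. Since $w_{j+1}\ge\tau$, we get $z_{t_{j+2}}\ge\frac32z_{t_j}$. By (13),

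$$(3/2)^{(M-2)/2}\le P(-1/\tau)\le\sqrt\tau\,e^{3T/\sqrt\tau}.$$

Finally, $T/\sqrt\tau=T^{a/6}$. □

## 5 A scalar objective with oscillating curvature

On a quadratic of small curvature $\lambda$, a cell of weight $w$ acts roughly as multiplication by $1-\lambda w$. We perturb the quadratic so that a suitable starting point keeps all these factors away from zero. For $0<\varepsilon\le1/8$, define

$$\psi(y)=\begin{cases}\log\big(1-(1+2\varepsilon)y\big),&0\le y\le1/2,\\[2pt]\log\big(|1-y|+\varepsilon y/2\big)-4\pi\varepsilon,&y>1/2.\end{cases}$$

**Lemma 8.** *There are absolute $\varepsilon\in(0,1/8]$ and $\alpha\in(1/2,1)$ such that $\Psi(t)=\int_t^\infty\psi(y)y^{-1-\alpha}dy$ satisfies*

$$c\min\{1,t^{-\alpha}\}\le\Psi(t)\le Ct^{-\alpha}\log(2+t)\qquad(t>0).\tag{16}$$

*Proof.* We start from the classical identity

$$\int_0^\infty\log|1-y|\,y^{-3/2}\,dy=0,$$

a scale-free form of the equalization property used in [10]. Replacing $\log|1-y|$ by $\psi$ on $[0,1/2]$ costs at most $C\varepsilon$, and so does the constant $-4\pi\varepsilon$. The remaining change is nonnegative, and on $[1/2,1]$ it contributes at least

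$$\int_0^{1/2}\log\Big(1+\frac{\varepsilon}{4t}\Big)dt\ge\frac\varepsilon4\log\frac2\varepsilon.$$

Thus $\int_0^\infty\psi(y)y^{-3/2}dy>0$ for a small fixed $\varepsilon$. By dominated convergence, $\Psi(0)>0$ for some $\alpha>1/2$.

The function $\psi$ changes sign once, from negative to positive, and equals $\log y+O(1)$ for large $y$. So $\Psi$ is positive and bounded, and it has order $t^{-\alpha}\log t$ at infinity. This gives (16). □

**Lemma 9.** *Put $\lambda_1=1/(\tau\log^3T)$. For $0<\lambda\le\lambda_1$,*

$$\sum_{j=1}^M\psi(\lambda w_j)\le\frac12\log\frac{8\mathcal R}{\lambda}.\tag{17}$$

*Proof.* Let

$$\kappa(x)=1+\varepsilon\sin\frac{\log|x|}{2\varepsilon},\qquad g(x)=x\kappa(x),\qquad g(0)=0.$$

Then $1/4\le g'\le2$ away from zero. Define $f(0)=0$ and $f'=\lambda g$. This function is even, convex and $1$-smooth, and $f(x)\ge\lambda x^2/8$.

Put $\nu=(\log T)^{-1/2}$, $R_1=1$ and $R_{j+1}=R_je^{\psi(\lambda w_j)}$. We construct $1=\theta_1\ge\theta_2\ge\dots>0$ such that every run with $x_0\in[0,\theta_j]$ satisfies

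$$|z_{t_j}|\le R_j,\qquad|x_{t_j}-z_{t_j}|\le\nu R_j,\tag{18}$$

with $|z_{t_j}|=R_j$ when $x_0=\theta_j$. This is clear for $j=1$. Assume it for $j$, and write $y=\lambda w_j$, $z=z_{t_j}$ and $z'=z_{t_{j+1}}$.

After the first update of the cell, both variables in (11) have absolute value at most $2(1+y)R_j$. The remaining updates have $\lambda\sum h_t\le3/\log T$, so they at most double this bound. By (12) and Lemma 7,

$$|x_{t_{j+1}}-z'|\le\frac{C(1+y)R_j}{\log T}\le\nu R_{j+1}.$$

The last inequality uses $e^{\psi(y)}\ge c(1+y)$. The estimate also covers an exceptional first cell, where $x_0=z_0$ and $y\le1/\log T$. The same bounds give

$$|z'-z(1-y\kappa(z))|\le C(1+y)\nu R_j.\tag{19}$$

Next we find a starting point in $[0,\theta_j]$ with $|z'|\ge R_{j+1}$.

If $y\le1/2$, take $x_0=\theta_j$, and by symmetry suppose $z=R_j$. By induction in (11), $z_t\in[0,R_j]$ and $x_t\in[0,(1+\nu)R_j]$ throughout the cell. Hence

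$$z'\ge R_j\big(1-(1+\varepsilon)(1+\nu)y\big)\ge R_{j+1}.$$

If $y>1/2$, use continuity in $x_0$. The run from zero stays at zero, so $|z|$ takes every value in $[0,R_j]$. On $[e^{-4\pi\varepsilon}R_j,R_j]$, the function $\kappa$ attains both values $1\pm\varepsilon$. For one of them $|1-y\kappa(z)|=|1-y|+\varepsilon y$. Then (19) gives $|z'|\ge R_{j+1}$ for large $T$.

Let $\theta_{j+1}$ be the least nonnegative starting point with $|z'|=R_{j+1}$. This establishes (18) for $j+1$. The run from $\theta_{M+1}$ ends with $|x_T|=|z_T|=R_{M+1}$. Hence $\mathcal R\ge\lambda R_{M+1}^2/8$, which is (17). □

## 6 Averaging over curvatures and proof of Theorem 1

Set

$$\omega=\min\Big\{\frac a{20},\ \frac a6\Big(1-\frac1{2\alpha}\Big)\Big\},$$

and suppose that (14) holds for a large $T$. Then $\lambda_0:=8\mathcal R<\lambda_1$, and the left side of (17) is nonpositive on $[\lambda_0,\lambda_1]$. Integrating it against $\lambda^{-1-\alpha}d\lambda$ gives

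$$\sum_jw_j^\alpha\Psi(\lambda_0w_j)\le\sum_jw_j^\alpha\Psi(\lambda_1w_j).$$

By (16) and subadditivity,

$$\min\{H,1/\lambda_0\}^\alpha\le\sum_j\min\{w_j,1/\lambda_0\}^\alpha\le CM\lambda_1^{-\alpha}\log T.$$

Lemma 3 gives $H\ge1/(8\mathcal R)$. With the bound on $M$ from Lemma 7,

$$\frac1{\mathcal R}\le C\tau M^{1/\alpha}\log^5T\le CT^{2-\frac a3\left(1-\frac1{2\alpha}\right)}\log^5T\le CT^{2-2\omega}\log^5T.$$

This contradicts (14) once $T$ exceeds an absolute constant. The bound $\mathcal R\ge cT^{-2}$ covers smaller horizons. Thus $\mathcal R\ge cT^{-2+\omega}$ for every $T$, and some objective attains at least half of this bound.

To restore $L$ and $R$, let $\tilde f$ be such an objective for the steps $L\eta_t$, and use $f(x)=LR^2\tilde f(x/R)$. This proves (2).

## 7 An explicit resonance and proof of Theorem 2

For a constant step, an asymmetric quadratic can replace Proposition 3. With unit momentum, the resulting recurrence is the piecewise linear area-preserving map studied by Lagarias and Rains [11]. We need a growing orbit that tolerates some friction.

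**Lemma 10.** *Let $0<\eta\le4$, and let $n$ be the least odd integer with $n\ge18/\sqrt\eta$. There is a convex $\frac12$-smooth $F$, with $F(0)=F'(0)=0$, that has the following property. Run heavy ball on $F$ with step $\eta$ from $x_0=0$, $x_1=v>0$. If $\sum_{t=1}^{2nj}(1-\beta_t)\le1/(25n)$, then $x_{2nj+1}\ge\frac12ve^{j/n^2}$.*

*Proof.* Put $\vartheta=2\pi/n$ and

$$F(x)=\frac2\eta\Big(x_+^2\sin^2\frac\vartheta2+x_-^2\sin^2\frac\vartheta6\Big),\qquad G=\frac{\cos(\vartheta/6)}{\cos(\vartheta/2)}.$$

Then $F''\le\vartheta^2/\eta\le1/2$. Since $n\ge9$, we have $1+4/n^2\le G\le1.1$. Define

$$(U_t,V_t)=\begin{cases}\Big(\dfrac{\sin t\vartheta}{\sin\vartheta},\ \cos t\vartheta\Big),&0\le t\le\frac{n+1}2,\\[8pt]\Big(\dfrac{G\sin((t-2n)\vartheta/3)}{\sin(\vartheta/3)},\ \dfrac{\cos((t-2n)\vartheta/3)}G\Big),&\frac{n-1}2\le t\le2n+1.\end{cases}$$

The formulas agree at the two common indices. Both sequences solve the linear recurrence with unit momentum that uses the right-hand curvature of $F$ for $t<n/2$ and the left-hand curvature afterwards. They satisfy

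$$V_tU_{t+1}-U_tV_{t+1}=1,\qquad|V_t|\le1,\qquad|U_t|\le n,\qquad|U_t-U_{t-1}|\le1.1.$$

Also $U_t\ge1/2$ for $0<t<n/2$, and $U_t\le-1/2$ for $n/2<t<2n$.

Write $(x_{t-1},x_t)=Y(U_{t-1},U_t)+Z(V_{t-1},V_t)$, so that initially $Y=v$ and $Z=0$. While $|Z|\le Y/10$, the iterate $x_t$ has the sign of $U_t$ for $0<t<2n$. Friction adds $E=-(1-\beta_t)(x_t-x_{t-1})$ to $x_{t+1}$, where $|E|\le2(1-\beta_t)Y$. This changes $Y$ by $V_tE$ and $Z$ by $-U_tE$.

At $t=2n$, the iterate equals $Z/G$ and may have either sign. Correct for its actual curvature and express the state in the initial basis again. The result is

$$Z\mapsto Z/G,\qquad Y\mapsto GY-\Big(\cos\frac\vartheta3-\cos\vartheta\Big)\frac{|Z|}G.$$

The bracket equals $2\cos^2(\vartheta/2)(G^2-1)\le5(G-1)$. So the end of a period multiplies $Y$ by at least $1+2/n^2$ and does not increase $|Z|/Y$. Over the whole run,

$$\frac{|Z|}Y\le\frac{2n\sum(1-\beta_t)}{1-2\sum(1-\beta_t)}<\frac1{10},$$

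which closes the induction. Friction reduces $Y$ by at most one percent in total, and $x_{2nj+1}\ge0.9Y$. The lemma follows. □

*Proof of Theorem 2.* By Lemma 3 we may assume that $T$ is large. Note that $H\le4T^2\le T^3$. Consider one of the $J$ intervals, $I$, with step $\eta>0$. Take $n$ from Lemma 10 and put

$$j=\lceil36n^2\log T\rceil,\qquad K=2nj+3.$$

Suppose that $K$ consecutive indices $s-1,\dots,s'$ of $I$ satisfy $\sum(1-\beta_t)\le1/(25n)$. Then $n^3\le T$, so $\eta\ge2/T$. Hence $h_s,h_{s'}\ge\eta\ge1/T$ and $W_s\ge\beta_s\eta\ge1/T$. Lemma 10, started at time $s$, gives a gain of at least $T^{35}$ at time $s'$. Lemma 5 then gives $\mathcal R\ge1$, and we are done.

Otherwise, any $K$ consecutive momenta in $I$ have product at most $e^{-1/(25n)}$. For every $u<T$,

$$\sum_{t\in I,\ t\le u}\ \prod_{v=t+1}^u\beta_v\le\min\{|I|,26nK\}\le\sqrt{26nK|I|}\le\frac C\eta\sqrt{|I|\log T}.$$

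Multiply by $\eta$, and sum over $u$ and over the intervals. Cauchy–Schwarz gives

$$H\le CT^{3/2}\sqrt{J\log T}.$$

The bound $\mathcal R\ge1/(2+4H)$ and the scaling in Section 6 prove (3). □
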